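\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Vo}{\mathbf{V_o}}

\begin{document}

\title{Linear Non-Gaussian Causal Models with Latent Variables\\ under Arbitrary Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear non-Gaussian acyclic models with latent variables when the data come from a selected subpopulation. The selection rule is unknown and may be any function of the observed and latent variables. If nothing is assumed about it, nothing can be learned. Our main result is that a lower bound $\alpha$ on the retained fraction of the population is almost enough. For sub-Gaussian noises that are quantitatively non-Gaussian, all sufficiently strong causal paths remain identifiable outside a set of $O(\log(1/\alpha))$ variables. The same holds for total causal effects, to a prescribed accuracy and up to a finite list of candidates. The bound does not depend on the graph or on the number of observed or latent variables, and its order in $\alpha$ is optimal. It can be attained with a number of samples logarithmic in the number of observed variables. We then show that if the selection probability is bounded away from zero and the noises are light-tailed, the causal order is exactly identifiable. This requires only that the noises of the observed variables avoid an explicit exceptional class, and every law in that class yields a counterexample.
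\end{abstract}

\section{Introduction}

Causal conclusions drawn from observational data face two standard objections. Some common causes may not have been measured, and the units that were measured may not represent the population. The two problems usually occur together: volunteers join a cohort for reasons related to their health, and many of those reasons go unrecorded.

For the first problem, linear non-Gaussian acyclic models \citep{shimizu2006} have a well-developed theory. \citet{hoyer2008} reduced the case with latent variables to overcomplete independent component analysis (ICA), whose mixing matrix is identifiable \citep{kagan1973,eriksson2004}. \citet{saleh2020} showed that under faithfulness the causal order of the observed variables is identifiable whatever the latent structure, and that total effects are identifiable up to a finite list. Later work characterized when the whole graph is identifiable \citep{adams2021} and when two graphs are equivalent \citep{dai2026}, and replaced overcomplete ICA by cumulant methods \citep{schkoda2024,chen2025,cai2026}. All these results need the noises to be independent in the sampled population. Selection destroys this independence.

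Less is known about the second problem. Conditional independence methods allow both latent variables and selection \citep{spirtes1995}, but they cannot orient even a single dependent pair. \citet{zhang2016} identified the direction between two unconfounded variables when selection depends only on the effect. \citet{dai2025} derived rank constraints for linear Gaussian models with latent variables under linear selection. Results on recovering effects from selected data start from a given graph or ancestral graph \citep{bareinboim2014,chenmooij2026}. Outlier-robust ICA \citep{kothari2017} tolerates a small corrupted fraction of the data, whereas selection may discard nearly all of it. To our knowledge, there is no identifiability theory for linear non-Gaussian models with both latent variables and an unknown selection rule.

We give such a theory. Let $w$ be the probability that a unit is retained, viewed as a function of all its variables. The answer depends on what is known about $w$.
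\begin{itemize}
\item \emph{Nothing is known.} Then one latent variable and one linear selection window make every causal structure compatible with a dense set of distributions (Proposition~\ref{prop:universal}).
\item \emph{$\E w\geq\alpha$.} Then selection can corrupt the causal conclusions on at most $O(\log(1/\alpha))$ variables, and this order is attained (Theorem~\ref{thm:main} and Example~\ref{ex:tight}). Hard truncation is allowed, and there is no assumption on the graph. Theorems~\ref{thm:sample} and~\ref{thm:alg} are finite-sample versions. In applications, $\alpha$ is a response or participation rate and is often known.
\item \emph{$\inf w>0$.} Then, for light-tailed noises, the identifiability results of \citet{saleh2020} hold exactly once non-Gaussianity is replaced by a stronger condition, which we show to be sharp (Theorem~\ref{thm:overlap}). Theorem~\ref{thm:logit} extends this to logistic and probit selection.
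\end{itemize}

The proofs use several known ideas. Zeros of entire characteristic functions are a classical tool \citep{linnik1977}, and their zero lines in overcomplete ICA were examined by \citet{xiao2026}. It is a familiar principle that conditioning on an event of probability $\alpha$ disturbs only about $\log(1/\alpha)$ independent coordinates \citep{raz1998}. This principle does not give our theorem, since one disturbed noise can reach every observed variable (Example~\ref{ex:pervasive}). The assumption $\inf w>0$ appears in sensitivity analysis \citep{aronow2013}. Our use of it combines the finite-difference proof of the Darmois--Skitovich theorem \citep{kagan1973} with identification at infinity \citep{chamberlain1986}. For bounded noises it is related to separating sources by their support \citep{cruces2010}.

Section~2 defines the problem and treats unrestricted selection. Section~3 proves the main theorem and its finite-sample versions. Section~4 treats exact identification, and Section~5 concludes.

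\section{Problem Definition}

\subsection{Notations}

We write $V_i\rightsquigarrow V_j$ if there is a directed path, possibly of length zero, from $V_i$ to $V_j$. The set of observed descendants of $V_i$ is $des_o(V_i)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For measures, $Q\leq CP$ means $Q(S)\leq CP(S)$ for all measurable $S$. We write $f\asymp g$ if $f/g$ lies between two positive constants. The constants $c,C>0$ may change from line to line.

\subsection{System Model}

A \emph{model} $\M$ is a system $\mathbf V=\mathbf A\mathbf V+\mathbf N$ on a directed acyclic graph with $p$ variables and independent noises $N_1,\dots,N_p$. The first $p_o\geq2$ variables are observed. If $\mathbf B$ consists of the first $p_o$ rows of $(\mathbf I-\mathbf A)^{-1}$ and has columns $\mathbf b_k$, then
\[
\Vo=\mathbf B\mathbf N=\sum_{k=1}^p\mathbf b_kN_k .
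\]
The entry $B_{jk}$ is the total effect of $V_k$ on $V_j$. Thus $B_{ii}=1$, and $B_{jk}=0$ unless $V_k\rightsquigarrow V_j$. The model is \emph{faithful} if $B_{jk}\neq0$ whenever $V_k\rightsquigarrow V_j$. It is \emph{irreducible} if the columns $\mathbf b_k$ are nonzero and pairwise non-parallel.

\begin{definition}[Selection]
A selection rule is a measurable function $w:\R^p\to[0,1]$ with $\E w(\mathbf V)>0$. Its retention rate is $\E w(\mathbf V)$. The selected law is
\[
Q(S)=\E\big[w(\mathbf V)\mathbf 1\{\Vo\in S\}\big]\big/\,\E w(\mathbf V).
\]
The rule has overlap if $\inf w>0$.
\end{definition}

This covers conditioning on any number of selection nodes with arbitrary mechanisms, as well as truncation, case-control sampling and the deletion of incomplete records. Only $Q$ is observed. When we compare two models $\M$ and $\M'$, they share the observed variables and nothing else. Primes mark the quantities of $\M'$.

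\subsection{Non-Identifiability under Unrestricted Selection}

One might hope that a simple form for $w$ would preserve identifiability. It does not.

\begin{proposition}\label{prop:universal}
Fix any acyclic coefficient matrix $\mathbf{A_{oo}}$ among the observed variables, and one latent root $L$ with any nonzero direct effects $\lambda_1,\dots,\lambda_{p_o}$. Consider bounded nonconstant noises and rules of the form $w=\mathbf 1\{|\mathbf c^T\Vo|\leq t\}$. The resulting selected laws include every finitely supported law, and they approximate every law with a density arbitrarily well in total variation.
\end{proposition}

\begin{proof}
Put $d=p_o$ and $Y_i=[(\mathbf I-\mathbf{A_{oo}})\Vo]_i/\lambda_i=L+N_i/\lambda_i$. This change of variables is invertible. It suffices to give $\mathbf Y$ the selected law $\sum_{r=1}^m\pi_r\bigotimes_i\mu_{ri}$, where $m\geq2$ and each $\mu_{ri}$ is a law on $[-a,a]$. Indeed, these mixtures include all finitely supported laws and all histograms.

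Draw independent labels $J_0,\dots,J_d$ with $\Pr(J_i=r)\propto\pi_r^{1/(d+1)}$, and set $t_r=3da(d+1)^r$. Let $L=-t_{J_0}$ and $N_i/\lambda_i=t_{J_i}+\xi_i$, where $\xi_i$ is drawn from $\mu_{J_ii}$. The integer $\sum_{i\geq1}(d+1)^{J_i}-d(d+1)^{J_0}$ vanishes only if all labels agree, and $|\sum_i\xi_i|\leq da$. Hence $|\sum_iY_i|\leq da$ exactly when all labels agree. Given this event, the common label has law $\pi$ and $Y_i=\xi_i$.
\end{proof}

Consequently, at any sample size, no valid test of such a causal structure has power above its level against any law with a density. We therefore restrict how much is discarded and leave the form of $w$ free.

\section{Identifying Causal Orders and Total Causal Effects from a Retention Rate}

In this section the constants depend only on the parameters $\rho\geq1$ and $\delta\in(0,1]$ introduced below, unless stated otherwise.

\begin{assumption}[Scale]\label{as:scale}
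$N_k=\E N_k+\sigma_kZ_k$ with $\sigma_k>0$ and $\E e^{tZ_k}\leq e^{t^2/2}$ for all real $t$. Every row of $\mathbf W=\mathbf B\,\mathrm{diag}(\sigma_1,\dots,\sigma_p)$ has norm at most one.
\end{assumption}

\begin{assumption}[Non-Gaussianity]\label{as:zero}
For each observed $V_i$, the entire function $z\mapsto\E e^{zN_i}$ has a zero with $|z|\leq\rho$.
\end{assumption}

The row condition only fixes units. The latent noises may be Gaussian. Under Assumption~\ref{as:scale}, every non-Gaussian noise satisfies Assumption~\ref{as:zero} for some $\rho$. To see this, suppose there is no zero in $|z|<t$. Since $\sigma_i\leq1$, the function $\log\E e^{z(N_i-\E N_i)}$ has real part at most $t^2/2$ there. Carath\'eodory's inequality then bounds the $r$-th cumulant by $|\kappa_r|\leq r!\,t^{2-r}$. So there is a zero of modulus at most $(r!/|\kappa_r|)^{1/(r-2)}$ for any $r\geq3$ with $\kappa_r\neq0$.

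Let $M_k(\zeta)=\E e^{\zeta Z_k}$. Since $\E Z_k=0$, we have $|M_k(\zeta)-1|\leq2(\E\cosh(|\zeta|Z_k)-1)\leq2(e^{|\zeta|^2/2}-1)$. Therefore
\begin{equation}\label{eq:small}
\log|M_k(\zeta)|\geq-2|\zeta|^2\qquad\text{for }|\zeta|\leq1/2 .
\end{equation}
In particular, the two assumptions give $\sigma_i\geq1/(2\rho)$ and $|B_{ji}|\leq2\rho$ for observed $V_i,V_j$.

\begin{definition}[Candidate effects]
The candidate effects of $V_i$ on $V_j$ are
\[
\mathcal C_{ij}=\{B_{jk}/B_{ik}\;:\;|W_{ik}|\geq1/(8\rho)\}.
\]
The pair $(i,j)$ is $\delta$-strong if every element of $\mathcal C_{ij}$ has absolute value at least $\delta$.
\end{definition}

The set $\mathcal C_{ij}$ contains the true effect $B_{ji}$ and has at most $64\rho^2$ elements. An ambiguity of this kind exists without selection, because a confounder can trade places with the noise of $V_i$ \citep[Section~4.1]{saleh2020}. A $\delta$-strong pair satisfies $V_i\rightsquigarrow V_j$. Conversely, in a faithful model every pair with $V_i\rightsquigarrow V_j$ is $\delta$-strong for some $\delta>0$.

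\begin{theorem}\label{thm:main}
There is a constant $C=C(\rho,\delta)$ with the following property. Let $\M$ and $\M'$ satisfy Assumptions~\ref{as:scale}--\ref{as:zero}. Suppose they have the same selected law under some selection rules with retention rates at least $\alpha$. Then there is a set $\mathcal E$ of at most $C\log(1/\alpha)$ observed variables such that
\begin{equation}\label{eq:main}
\mathrm{dist}(B'_{ji},\mathcal C_{ij})<\delta\qquad\text{for all distinct }i,j\notin\mathcal E .
\end{equation}
In particular, every $\delta$-strong pair of $\M$ outside $\mathcal E$ satisfies $V_i\rightsquigarrow V_j$ in $\M'$, and so is respected by every causal order of $\M'$.
\end{theorem}

The first example shows that the order $\log(1/\alpha)$ is optimal. The second shows that the theorem cannot be proved one pair at a time.

\begin{example}\label{ex:tight}
Let $V_1=N_1$ and $V_2=V_1+N_2$, with noises uniform on $[-1/2,1/2]$. The assumptions hold with $\rho=2\pi$, and $(1,2)$ is $1$-strong. Retaining the units with $|V_2|\leq1/2$ keeps $3/4$ of the population. The selected law is uniform on the hexagon $\{|v_1|,|v_2|,|v_1-v_2|\leq1/2\}$, so by symmetry the reversed model also produces it. With $r=\lfloor\log(1/\alpha)/\log(4/3)\rfloor$ independent copies, the retention rate is at least $\alpha$ and $\mathcal E$ must meet all $r$ pairs.
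\end{example}

\begin{example}\label{ex:pervasive}
Take any number of copies of the same pair, and two latent random signs $L_1,L_2$ shared by all copies. Give them total effects $(1,2)/8$ and $(1,-2)/8$ on each pair. Retaining the units with $L_1=L_2$ keeps half of the population and creates a source with effects $(1/4,0)$. The selected law of \emph{every} pair is now that of a confounded model with no causal path. Theorem~\ref{thm:main} implies that no single model with retention rate $1/2$ can drop more than a bounded number of these paths.
\end{example}

To remove the unknown means, we work with $\mathbf X=(\Vo-\widetilde{\mathbf V}_{\mathbf o})/\sqrt2$ for two independent units. Let $\bar P$ and $\bar Q$ be its laws before and after selection, so that $\bar Q\leq\alpha^{-2}\bar P$. Under $\bar P$ we have $\mathbf X=\mathbf W\mathbf Z$, where from now on $Z_k$ and $M_k$ refer to $(Z_k-\widetilde Z_k)/\sqrt2$. The sub-Gaussian bound and \eqref{eq:small} still hold. For each observed $V_i$, the function $M_i$ has a zero of modulus at most $\sqrt2\rho\sigma_i$.

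\subsection{Testing a Single Pair}

For real vectors $\mathbf a,\mathbf c$, the pair $(\mathbf a^T\mathbf Z,\mathbf c^T\mathbf Z)$ has moment generating function
\[
F(z,u)=\prod_kM_k(a_kz+c_ku).
\]
If $M_k(a_kz)=0$ and $s=c_k/a_k$, then $F(z-su,u)=0$ for all $u$. The next lemma is a quantitative converse that does not involve the number of sources. Put
\[
R=8\rho/\delta,\qquad\eta=\exp(-600\rho^2R^2).
\]

\begin{lemma}\label{lem:line}
Let $\|\mathbf a\|,\|\mathbf c\|\leq4$, $s\in[-3\rho,3\rho]$ and $|z|\leq2\rho$. Suppose that $|c_k-sa_k|\geq\delta|a_k|/2$ whenever $|a_k|>1/(4\rho)$. Then $\max_{|u|=R}|F(z-su,u)|\geq\eta$.
\end{lemma}

\begin{proof}
Put $\mathbf d=\mathbf c-s\mathbf a$, so $\|\mathbf d\|\leq16\rho$. Let $m_k$ be the average of $\log|M_k(a_kz+d_ku)|$ over the circle $|u|=R$. If $|a_k|\leq1/(4\rho)$, subharmonicity and \eqref{eq:small} give $m_k\geq-2|a_kz|^2$.

Otherwise $m_k$ is the average of $\log|M_k|$ over a circle with center $a_kz$ and radius $t=|d_k|R\geq2|a_kz|$. On this circle, $\log|M_k|\leq U:=9t^2/8$, and the normalized Poisson kernel of the origin is at least $1/3$. Since $\log|M_k(0)|=0$, subharmonicity gives $(U-m_k)/3\leq U$. Hence $m_k\geq-9d_k^2R^2/4$.

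Summing over $k$, the average of $\log|F(z-su,u)|$ is at least $-128\rho^2-576\rho^2R^2\geq\log\eta$.
\end{proof}

We next pass to bounded test functions. Fix a smooth compactly supported $\chi:\R^2\to[0,1]$ that equals one on a large ball. By the Cauchy--Schwarz inequality and the sub-Gaussian tail bound, the ball can be chosen, depending only on $\rho$ and $\delta$, so that
\begin{equation}\label{eq:cutoff}
\big|\E\big[\chi(\mathbf a^T\mathbf Z,\mathbf c^T\mathbf Z)\,e^{z\mathbf a^T\mathbf Z+u\mathbf c^T\mathbf Z}\big]-F(z,u)\big|\leq\eta/8
\end{equation}
whenever $\|\mathbf a\|,\|\mathbf c\|\leq4$ and $|z|,|u|\leq4\rho R$. This range contains the points $(z-su,u)$ of Lemma~\ref{lem:line}. Define
\[
\mathcal G=\big\{(x,y)\mapsto\mathrm{Re}\big(\omega\chi(x,y)e^{zx+uy}\big)\;:\;|\omega|=1,\ |z|,|u|\leq4\rho R\big\}.
\]
These functions have a common compact support. Their values, gradients and Hessians are bounded in norm by a constant $\Lambda$.

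\subsection{Testing Many Pairs at Once}

If the mixing matrix has bounded norm, selection cannot bias many disjoint pairs at once. The proof of the following lemma is given in Appendix~A.

\begin{lemma}\label{lem:conc}
For each $H$ there is $C_H=C(\rho,\delta,H)\geq1$ such that the following holds. Let $\mathbf U$ have $2r$ rows and $\|\mathbf U\|\leq H$. Let $P$ be the law of $\mathbf U\mathbf Z$, and let $Q\leq\alpha^{-2}P$ be a probability law. Put $\Phi(\mathbf x)=\sum_{l=1}^rg_l(x_{2l-1},x_{2l})$ with $g_l\in\mathcal G$. If $r\geq C_H\log(2/\alpha)$, then $|\E_Q\Phi-\E_P\Phi|\leq\eta r/8$.
\end{lemma}

In general the norm is not bounded, as Example~\ref{ex:pervasive} shows. We remove the pervasive directions of both models by one projection, chosen so that it nearly preserves the surviving columns in most rows.

\begin{lemma}\label{lem:reg}
For each $\varepsilon\in(0,1)$ there is $H=H(\varepsilon)$ such that the following holds. If $\mathbf U$ has $m$ rows and $\|\mathbf U\|_F^2\leq2m$, then there are an orthogonal projection $\mathbf\Pi$ and a set $\mathcal K$ of at most $2\varepsilon^3m$ columns for which $\widetilde{\mathbf U}=(\mathbf I-\mathbf\Pi)\mathbf U$ satisfies:
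\\(i) $\|\widetilde{\mathbf U}\|\leq H$, and the columns of $\widetilde{\mathbf U}$ in $\mathcal K$ are zero;
\\(ii) for all but $6\varepsilon m$ rows $i$, we have $|\widetilde U_{ik}-U_{ik}|\leq\varepsilon$ for every $k\notin\mathcal K$.
\end{lemma}

\begin{proof}
Let $J=\lceil\varepsilon^{-3}\rceil$. For some $\tau\in\{\varepsilon^{-3},\varepsilon^{-6},\dots,\varepsilon^{-3J}\}$, the columns with $\varepsilon^3\tau<\|\mathbf u_k\|^2\leq\tau$ have total squared norm at most $2\varepsilon^3m$. Call these columns medium. Let $\mathcal K=\{k:\|\mathbf u_k\|^2>\tau\}$, so $|\mathcal K|\leq2m/\tau\leq2\varepsilon^3m$.

Let $\mathbf\Pi$ project onto the span of the columns in $\mathcal K$ and of the left singular vectors of $\mathbf U$ with squared singular value above $\tau$. Its rank is at most $4m/\tau$, and (i) holds with $H^2=\varepsilon^{-3J}$. If $k\notin\mathcal K$ is not medium, then $[\mathbf{\Pi U}]_{ik}^2\leq\|\mathbf\Pi\mathbf e_i\|^2\varepsilon^3\tau$. Therefore
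\[
\sum_i\max_{k\notin\mathcal K}[\mathbf{\Pi U}]_{ik}^2\leq\varepsilon^3\tau\,\mathrm{rank}(\mathbf\Pi)+\sum_{k\text{ medium}}\|\mathbf u_k\|^2\leq6\varepsilon^3m,
\]
and (ii) follows from Markov's inequality.
\end{proof}

Call $(i,j)$ \emph{discordant} if $\mathrm{dist}(B'_{ji},\mathcal C_{ij})\geq\delta$. Let $\mathcal F_r$ be the class of functions $\mathbf x\mapsto g(\mathbf v_1^T\mathbf x,\mathbf v_2^T\mathbf x)$, where $g\in\mathcal G$ and the vectors $\mathbf v_1,\mathbf v_2$ have norm at most one and are supported on a common set of $2r$ coordinates.

\begin{proposition}\label{prop:sep}
There is a constant $C_0\geq1$ such that the following holds. Let $\M$ and $\M'$ satisfy Assumptions~\ref{as:scale}--\ref{as:zero} and have $r\geq C_0\log(2/\alpha)$ disjoint discordant pairs. Then for any two rules with retention rates at least $\alpha$, some $f\in\mathcal F_r$ satisfies $\E_{\bar Q}f-\E_{\bar Q'}f\geq\eta/2$.
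\end{proposition}

\begin{proof}
Restrict $\mathbf W$ and $\mathbf W'$ to the $m=2r$ rows of these pairs. Apply Lemma~\ref{lem:reg} to $\mathbf U=[\mathbf W,\mathbf W']$ with $\varepsilon=\delta/(100\rho^2)$, and write $\widetilde{\mathbf U}=[\widetilde{\mathbf W},\widetilde{\mathbf W}']$. Call a pair $(i,j)$ \emph{good} if both of its rows satisfy (ii), both have norm at most $4$ in $\widetilde{\mathbf U}$, and the $i$-th column of $\mathbf W'$ is not in $\mathcal K$. Since $\|\widetilde{\mathbf U}\|_F^2\leq4r$, these three requirements exclude at most $12\varepsilon r$, $r/4$ and $4\varepsilon^3r$ pairs. So there are $r'\geq r/2$ good pairs.

Fix a good pair. Let $F$ and $F'$ be the moment generating functions of coordinates $(i,j)$ of $\widetilde{\mathbf W}\mathbf Z$ and $\widetilde{\mathbf W}'\mathbf Z'$. Choose a zero $\zeta$ of $M'_i$ with $|\zeta|\leq\sqrt2\rho\sigma'_i$, and set
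\[
z=\zeta/\widetilde W'_{ii},\qquad s=\widetilde W'_{ji}/\widetilde W'_{ii}.
\]
Then $F'(z-su,u)=0$ for all $u$. From $\widetilde W'_{ii}\geq\sigma'_i-\varepsilon\geq3\sigma'_i/4$ we get $|z|\leq2\rho$ and
\[
|s-B'_{ji}|\leq\frac{(1+2\rho)\varepsilon}{3\sigma'_i/4}\leq8\rho^2\varepsilon .
\]
In particular, $|s|\leq3\rho$.

Let $\mathbf a,\mathbf c$ be rows $i,j$ of $\widetilde{\mathbf W}$, and suppose $|a_k|>1/(4\rho)$. Then $k\notin\mathcal K$ and $|W_{ik}|\geq1/(8\rho)$. Discordance gives $|W_{jk}-B'_{ji}W_{ik}|\geq\delta|W_{ik}|\geq\delta|a_k|-\varepsilon$. Hence
\[
|c_k-sa_k|\geq\delta|a_k|-(2+2\rho)\varepsilon-8\rho^2\varepsilon|a_k|\geq(\delta-24\rho^2\varepsilon)|a_k|\geq\delta|a_k|/2 .
\]
By Lemma~\ref{lem:line}, $|F(z-su,u)|\geq\eta$ for some $u$ with $|u|=R$. By \eqref{eq:cutoff}, there is $g\in\mathcal G$ whose expectation on this pair is larger under $\widetilde{\mathbf W}\mathbf Z$ than under $\widetilde{\mathbf W}'\mathbf Z'$ by at least $3\eta/4$.

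Sum these functions over the good pairs and evaluate the sum at $(\mathbf I-\mathbf\Pi)\mathbf X$. Its expectations under $\bar P$ and $\bar P'$ differ by at least $3\eta r'/4$. Take $C_0=2C_{H(\varepsilon)}$. By Lemma~\ref{lem:conc}, selection moves each expectation by at most $\eta r'/8$. So the expectations under $\bar Q$ and $\bar Q'$ differ by at least $\eta r'/2$. Each of the $r'$ summands lies in $\mathcal F_r$, and one of them is the required $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal E$ be the union of a maximal family of disjoint discordant pairs. Then \eqref{eq:main} holds. Since $\bar Q=\bar Q'$, Proposition~\ref{prop:sep} gives $|\mathcal E|\leq2C_0\log(2/\alpha)$.

It remains to replace $2/\alpha$ by $1/\alpha$ when $\mathcal E\neq\emptyset$. The argument for a good pair, applied with $\mathbf\Pi=0$ to one discordant pair, gives $g\in\mathcal G$ with $\E_{\bar P}g-\E_{\bar P'}g\geq3\eta/4$. Both laws are within total variation distance $1-\alpha^2$ of $\bar Q$, so $3\eta/4\leq4\Lambda(1-\alpha^2)$. Thus $\alpha\leq1-c$, and $\log(2/\alpha)\leq C\log(1/\alpha)$.

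Finally, for a $\delta$-strong pair, \eqref{eq:main} forces $B'_{ji}\neq0$.
\end{proof}

\subsection{Learning from Finitely Many Samples}

Suppose that $\M$ satisfies Assumptions~\ref{as:scale}--\ref{as:zero}, its retention rate is at least $\alpha$, and we have $2n$ independent selected samples. They give $n$ samples from $\bar Q$, whose empirical mean we denote by $\widehat\E$.

\begin{theorem}\label{thm:sample}
There is an estimator, depending only on $\rho,\delta,\alpha$, with the following property. If
\[
n\geq C\big(\log(2/\alpha)\log p_o+\log(1/\gamma)\big),
\]
then with probability at least $1-\gamma$ it returns a model $\M'$ for which \eqref{eq:main} holds with $|\mathcal E|\leq C\log(2/\alpha)$.
\end{theorem}

\begin{proof}
Let $r=\lceil C_0\log(2/\alpha)\rceil$. We may assume $2r\leq p_o$, since otherwise $\mathcal E$ can contain all variables. Return any model satisfying the assumptions that has a rule of retention rate at least $\alpha$ with $\sup_{f\in\mathcal F_r}|\widehat\E f-\E_{\bar Q'}f|<\eta/4$. If the true model qualifies, Proposition~\ref{prop:sep} shows that the output has fewer than $r$ disjoint discordant pairs, which gives the conclusion.

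We check that the true model qualifies. From $\E_{\bar Q}e^{X_i^2/4}\leq\sqrt2\alpha^{-2}$ and Jensen's inequality, $\E_{\bar Q}\|\mathbf X_S\|\leq4r$ for each set $S$ of $2r$ coordinates. For fixed $S$, changing the parameters of $f$ by at most $h$ changes $f(\mathbf x)$ by at most
\[
D_S(\mathbf x)=\min\{2\Lambda,\;Ch(1+\|\mathbf x_S\|)\}.
\]
Take $h=c/r$, so that $\E_{\bar Q}D_S\leq\eta/20$. The union over $S$ of $h$-nets of the parameters has at most $p_o^{Cr}$ elements. By Hoeffding's inequality, with probability at least $1-\gamma$ all these functions and all the $D_S$ have empirical means within $\eta/20$ of their expectations. The supremum is then at most $\eta/5$.
\end{proof}

This estimator is not efficient. When $\|\mathbf W\|$ is bounded, which excludes pervasive sources, Algorithm~\ref{alg} suffices. It does not need to know $\alpha$ or the bound on $\|\mathbf W\|$.

\begin{algorithm}[t]
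\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $n$ samples of $\mathbf X$ from $\bar Q$, and the parameters $\rho,\delta$.
\FOR{each ordered pair $(i,j)$ of distinct observed variables}
\STATE $\widehat F(z,u)=\widehat\E\big[\chi(X_i,X_j)e^{zX_i+uX_j}\big]$
\STATE $\mathcal S_{ij}=\big\{s\in[-2\rho,2\rho]:\min_{|z|\leq2\rho}\max_{|u|=R}|\widehat F(z-su,u)|\leq\eta/2\big\}$
\ENDFOR
\STATE {\bf Output:} the sets $\mathcal S_{ij}$, and a path $V_i\rightsquigarrow V_j$ whenever $0\notin\mathcal S_{ij}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose also that $\|\mathbf W\|\leq H$. There is a set $\mathcal E$ of at most $2C_H\log(2/\alpha)$ variables such that, if $n\geq C\log(p_o/\gamma)$, the following holds with probability at least $1-\gamma$. For all distinct $i,j\notin\mathcal E$, the set $\mathcal S_{ij}$ contains $B_{ji}$, and each of its elements is at distance less than $\delta$ from $\mathcal C_{ij}$. Hence, outside $\mathcal E$, every reported path is true and every $\delta$-strong pair is reported. Reports with this guarantee can be computed with $O(np_o^2)$ arithmetic operations and function evaluations.
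\end{theorem}

\begin{proof}
Call a pair \emph{biased} if $\E_{\bar Q}g(X_i,X_j)-\E_{\bar P}g(X_i,X_j)>\eta/8$ for some $g\in\mathcal G$. By Lemma~\ref{lem:conc}, a maximal family of disjoint biased pairs has fewer than $C_H\log(2/\alpha)$ members. Let $\mathcal E$ be its union.

The class $\mathcal G$ is totally bounded in the supremum norm. So Hoeffding's inequality bounds the sampling error by $\eta/8$, uniformly over pairs and over $\mathcal G$. Together with \eqref{eq:cutoff}, this gives $|\widehat F-F|\leq3\eta/8$ for pairs outside $\mathcal E$, where $F$ is computed under $\bar P$.

For $s=B_{ji}$, the zero of $M_i$ shows that the minimum in line~4 is at most $3\eta/8$. If $\mathrm{dist}(s,\mathcal C_{ij})\geq\delta$, Lemma~\ref{lem:line} shows that it is at least $5\eta/8$. It therefore suffices to evaluate the minimum with error below $\eta/8$, which a grid of constant size does.
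\end{proof}

\section{Exact Identification under Overlap}

We now show that no variables need to be excluded when the selection probability is bounded below, even by an unknown constant. Assumptions~\ref{as:scale}--\ref{as:zero} are not used in this section, and constants may depend on the models and rules.

\begin{definition}[Exceptional noise]
A noise $N$ is light-tailed if $K(t)=\log\E e^{tN}$ is finite for all real $t$. It is exceptional if, in addition, $K$ differs from some polynomial by a bounded function on $\R$.
\end{definition}

A Gaussian noise is exceptional, and so is a Gaussian noise reweighted by a rule with overlap. A bounded nonconstant noise is not, since $K(t)/t$ has different finite limits at $\pm\infty$. Neither is its sum with an independent Gaussian, nor a Poisson noise.

\begin{theorem}\label{thm:overlap}~\\
(a) Let $\M$ be irreducible with light-tailed noises, and let $\M'$ be any model. Suppose they have the same selected law under rules with overlap. Then every column of $\mathbf B$ whose noise is not exceptional is parallel to a nonzero column of $\mathbf B'$.\\
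(b) For every exceptional law $\mu$, there are two faithful, irreducible, light-tailed models on two observed variables that have opposite causal orders and the same selected law under rules with overlap. In each, the noise of the effect has law $\mu$ and no other noise is exceptional.
\end{theorem}

We use the following theorem of \citet{whitney1957}, in which $\Delta_tf(s)=f(s+t)-f(s)$. If $f$ is continuous on a compact interval and $|\Delta_t^mf(s)|\leq1$ wherever this is defined, then $f$ is uniformly within $C_m$ of a polynomial of degree less than $m$. The constant $C_m$ depends only on $m$.

\begin{proof}
We prove (a). Part (b) is proved in Appendix~B. By overlap, the unselected laws of $\Vo$ satisfy $cP\leq P'\leq CP$. So $P'$ has a finite moment generating function, and every noise of $\M'$ with a nonzero column is light-tailed. Moreover, summing over the nonzero columns,
\begin{equation}\label{eq:cgf}
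\Big|\sum_kK_k(\mathbf b_k^T\boldsymbol\theta)-\sum_kK'_k(\mathbf b_k'^T\boldsymbol\theta)\Big|\leq C\qquad\text{for all }\boldsymbol\theta\in\R^{p_o}.
\end{equation}

Suppose $\mathbf b_k$ is parallel to no nonzero column of $\mathbf B'$. For each of the $m$ other columns $\mathbf b$ in \eqref{eq:cgf}, choose $\mathbf h$ with $\mathbf h^T\mathbf b=0$ and $\mathbf h^T\mathbf b_k=1$. Taking a difference in $\boldsymbol\theta$ with step $t\mathbf h$ removes the term of $\mathbf b$. After all $m$ differences, we obtain $|\Delta_t^mK_k(s)|\leq2^mC$ for all $s,t$.

By Whitney's theorem, there are polynomials $q_r$ of degree less than $m$ with $|K_k-q_r|\leq C$ on $[-r,r]$, for $r=1,2,\dots$. They are uniformly bounded on $[-1,1]$, so a subsequence converges to a polynomial $q$. Then $|K_k-q|\leq C$ on $\R$, and $N_k$ is exceptional.
\end{proof}

\begin{corollary}
Let $\M$ and $\M'$ be faithful, irreducible and light-tailed, and suppose that no observed variable has an exceptional noise in either model. If they have the same selected law under rules with overlap, then:
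\\(i) they have the same causal paths among the observed variables;
\\(ii) for each observed $V_i$, we have $\mathbf b'_i=\mathbf b_k/B_{ik}$ for some $k$ with $des_o(V_k)=des_o(V_i)$;
\\(iii) if no latent noise is exceptional either, they have the same number of latent variables.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:overlap}(a) with the models exchanged, $\mathbf b'_i=\mathbf b_k/B_{ik}$ for some $k$ with $B_{ik}\neq0$. If $V_i\rightsquigarrow V_j$ in $\M$, then $V_k\rightsquigarrow V_j$, so $B_{jk}\neq0$ and $B'_{ji}\neq0$. By symmetry, (i) follows. By faithfulness, the support of a column is the set of observed descendants of its variable, which gives (ii). In case (iii), the columns of the two models correspond bijectively.
\end{proof}

Part (ii) is exactly the list of possible total effects that \citet{saleh2020} obtain without selection. In particular, the total effects are unique if no latent variable has the same observed descendants as an observed variable. The tail condition cannot be dropped.

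\begin{example}
Put Laplace noises on the columns $(1,1)$ and $(1,2)$. Their mixture has a Lipschitz log-density, so adding an independent bounded vector changes its density by a factor bounded above and below. A uniform noise on the column $(0,1)$ gives a model with $V_1\to V_2$, and one on $(1,0)$ gives a model with $V_2\to V_1$. The two densities satisfy $f\asymp f'$. The rules $\min(1,f'/f)$ and $\min(1,f/f')$ therefore have overlap, and they give the same selected law.
\end{example}

\subsection*{Selection Probabilities that Tend to Zero}

A rule has \emph{order} $a\geq0$ if $w(\mathbf v)\geq c\exp(-C\|\mathbf v\|^a)$. A logistic function of any Lipschitz score has order one, and a probit function of such a score has order two. The proof of the next theorem is given in Appendix~C.

\begin{theorem}\label{thm:logit}
Let $\M$ be irreducible with $\Pr(|N_k|>x)\leq Ce^{-cx^\beta}$ for all $k$, where $\beta>\max(1,a)$. Let $\M'$ be any model, and suppose they have the same selected law under rules of order $a$. Suppose that $K_k(t)/|t|^q$ has a finite positive limit as $|t|\to\infty$, where $q>a/(\beta-1)$ is not an even integer. Then $\mathbf b_k$ is parallel to a nonzero column of $\mathbf B'$.
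\end{theorem}

For instance, if the noises have densities proportional to $\exp(-|x/\sigma_k|^\beta)$, then $q=\beta/(\beta-1)$, and the conclusion holds for every column unless $q$ is an even integer.

\section{Conclusions}

We determined how far an unknown selection rule can distort a linear non-Gaussian model with latent variables. Unrestricted selection leaves nothing identifiable. A retention rate $\alpha$ confines the damage to a number of variables of order $\log(1/\alpha)$, on any graph. Overlap gives exact identification for light-tailed noises outside a sharply described class.

The results have limits. We did not optimize the constant in Theorem~\ref{thm:main}, and the proof makes it very large, so the theorem describes high-dimensional behavior and is not a usable bound for small studies. The results of Section~4 concern the population law and rely on its tails. We report no experiments. An efficient algorithm that allows pervasive confounders, and an extension of Theorem~\ref{thm:main} to heavier tails, remain open.

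\appendix

\section*{Appendix A. Proof of Lemma~\ref{lem:conc}}

We use two inequalities for a vector $\mathbf Y$ with independent centered coordinates.
\begin{itemize}
\item If $|Y_k|\leq b$ and $f$ is convex and $1$-Lipschitz, then $\Pr(|f(\mathbf Y)-\E f(\mathbf Y)|>t)\leq Ce^{-ct^2/b^2}$ with absolute constants \citep{talagrand1995}.
\item If the $Y_k$ have sub-Gaussian norms bounded by an absolute constant, then for every matrix $\mathbf D$,
\[
\Pr(|\mathbf Y^T\mathbf D\mathbf Y-\E\mathbf Y^T\mathbf D\mathbf Y|>t)\leq2\exp\big(-c\min\{t^2/\|\mathbf D\|_F^2,\;t/\|\mathbf D\|\}\big)
\]
\citep[Theorem~1.1]{rudelson2013}.
\end{itemize}
In the rest of this appendix, constants may also depend on $H$. Put $\kappa=\eta/16$. The function $\Phi$ is $\Lambda\sqrt r$-Lipschitz.

Write $\mathbf Z=\mathbf Y+\mathbf Y'$, where $Y_k$ is the centered version of $Z_k\mathbf 1\{|Z_k|\leq b\}$. Then $|Y_k|\leq2b$. The $Y'_k$ are independent, centered and uniformly sub-Gaussian, with variances at most $\E Z_k^4/b^2\leq16/b^2$. Since $\|\mathbf U\|_F^2\leq2rH^2$, a sufficiently large constant $b$ gives $\E\|\mathbf U\mathbf Y'\|^2\leq r(\kappa/8\Lambda)^2$. Hence
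\[
|\E\Phi(\mathbf{UZ})-\E\Phi(\mathbf{UY})|\leq\kappa r/8 .
\]
Apply the second inequality to $\mathbf Y'$ and $\mathbf D=\mathbf U^T\mathbf U$, for which $\|\mathbf D\|\leq H^2$ and $\|\mathbf D\|_F^2\leq2rH^4$. Outside an event of probability $2e^{-cr}$, we get $\|\mathbf U\mathbf Y'\|\leq\sqrt r\,\kappa/(4\Lambda)$, and so $|\Phi(\mathbf{UZ})-\Phi(\mathbf{UY})|\leq\kappa r/4$.

The function $h(x,y)=C\sqrt{1+x^2+y^2}$ is Lipschitz and has a positive definite Hessian. Because $\mathcal G$ has a common compact support and bounded Hessians, a large $C$ makes $g+h$ convex for all $g\in\mathcal G$. Thus $\mathbf y\mapsto\Phi(\mathbf{Uy})$ is a difference of two convex $C\sqrt r$-Lipschitz functions. By the first inequality, each is within $\kappa r/4$ of its mean outside an event of probability $Ce^{-cr}$.

Combining these bounds gives $P(|\Phi-\E_P\Phi|>\kappa r)\leq Ce^{-cr}$. Since $|\Phi|\leq\Lambda r$ and $Q\leq\alpha^{-2}P$,
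\[
|\E_Q\Phi-\E_P\Phi|\leq\kappa r+2\Lambda r\,C\alpha^{-2}e^{-cr}.
\]
This is at most $\eta r/8$ when $r\geq C_H\log(2/\alpha)$ and $C_H$ is large enough. \qed

\section*{Appendix B. Proof of Theorem~\ref{thm:overlap}(b)}

Tilting a law by $t$ means reweighting it by $e^{tx}$ and normalizing. Put $\sigma(t)=\sqrt{\cosh t}$.

\paragraph{Step 1: a noise with a prescribed cumulant generating function.}
Let $\psi$ be smooth with $\psi''\asymp\cosh$ on $\R$. We construct a noise $N$ with two properties. First, $K-\psi$ is bounded. Second, under the tilt $t$, the density of $(N-\psi'(t))/\sigma(t)$ is bounded above on $\R$ and bounded below on each compact interval, uniformly in $t$.

Let the density of $N$ at $x=\psi'(s)$ be proportional to $e^{\psi(s)-s\psi'(s)}/\sigma(s)$. Multiplying this expression by $e^{tx-\psi(t)}$ gives $e^{-D}/\sigma(s)$, where $D=\int_t^s(y-t)\psi''(y)\,dy$. With $h=|s-t|$, we have $e^{-h/2}\leq\sigma(s)/\sigma(t)\leq e^{h/2}$ and
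\[
c\,\sigma(t)^2\min(h^2,1)+ch^2\;\leq\;D\;\leq\;C\sigma(t)^2h^2e^h .
\]
These bounds give $\int e^{-D}\sigma(s)\,ds\asymp1$ uniformly in $t$. Since $dx\asymp\sigma(s)^2ds$, the density can be normalized and $K-\psi$ is bounded.

The same bounds give $e^{-D}/\sigma(s)\leq C/\sigma(t)$, which is the required upper bound. For the lower bound, let $|\psi'(s)-\psi'(t)|\leq L\sigma(t)$. The left side is at least $c\sigma(t)^2\min(h,1)$ and at least $ch$. Treating large and bounded $\sigma(t)$ separately, we get $h\leq C_L/\sigma(t)$. Hence $e^{-D}/\sigma(s)\geq c_L/\sigma(t)$.

\paragraph{Step 2: the two models.}
Let $K_\mu-q$ be bounded, where $q$ is a polynomial of degree at most $d$ and $d\geq2$. Put $\mathbf a_l=(1,l)^T$ for $l=1,\dots,d+1$. By the Vandermonde determinant, the powers $(\mathbf a_l^T\boldsymbol\theta)^r$ span the homogeneous polynomials of degree $r$ for each $r\leq d$. So there are polynomials $q_l$ with
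\[
q(\theta_2)-q(\theta_1)=\sum_lq_l(\mathbf a_l^T\boldsymbol\theta).
\]
For a large constant $A$, Step~1 applies to $\psi_l=A\cosh$ and to $\widetilde\psi_l=A\cosh+\,q_l$. It gives independent noises $\xi_l$ and $\widetilde\xi_l$, none of which is exceptional. With an independent $\xi_0\sim\mu$, define
\[
\Vo=\sum_l\mathbf a_l\xi_l+\mathbf e_2\xi_0,\qquad\mathbf V'_{\mathbf o}=\sum_l\mathbf a_l\widetilde\xi_l+\mathbf e_1\xi_0 .
\]
Treat the noises with $l\geq2$ as latent roots. Then $V_2=V_1+\sum_l(l-1)\xi_l+\xi_0$ and $V'_1=V'_2-\sum_l(l-1)\widetilde\xi_l+\xi_0$. These are faithful, irreducible models with opposite causal orders. Both have cumulant generating functions within a constant of
\[
\Psi(\boldsymbol\theta)=\sum_lA\cosh(\mathbf a_l^T\boldsymbol\theta)+q(\theta_2).
\]

\paragraph{Step 3: comparing the densities.}
Fix $\mathbf x\in\R^2$. Since $\Psi$ grows superlinearly, some $\boldsymbol\theta$ satisfies $\nabla\Psi(\boldsymbol\theta)=\mathbf x$. Tilt the first model by $e^{\boldsymbol\theta^T\Vo}$. The noises remain independent, and
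\[
\Vo-\mathbf x=\sum_l\sigma_l\mathbf a_lU_l+\mathbf e_2(\xi_0-q'(\theta_2)),\qquad\sigma_l=\sigma(\mathbf a_l^T\boldsymbol\theta),
\]
where the $U_l$ have the density bounds of Step~1.

Let $\sigma_{(1)}\geq\sigma_{(2)}$ be the two largest of the $\sigma_l$. There are at least three pairwise non-parallel vectors $\mathbf a_l$, so $\sigma_{(2)}\geq ce^{c\|\boldsymbol\theta\|}$. Under the tilt, $\E|\xi_0|\leq\log\E(e^{\xi_0}+e^{-\xi_0})\leq C(1+\|\boldsymbol\theta\|)^d$. Thus, with probability at least $c$, the terms other than the two largest have a sum of norm at most $C\sigma_{(2)}$.

Condition on those other terms. The conditional density of $\Vo$ at $\mathbf x$ is always at most $C/(\sigma_{(1)}\sigma_{(2)})$. On the event just described, the two remaining $U_l$ need only take bounded values, so it is also at least $c/(\sigma_{(1)}\sigma_{(2)})$. Undoing the tilt, the density of the first model satisfies
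\[
f(\mathbf x)\asymp e^{\Psi(\boldsymbol\theta)-\boldsymbol\theta^T\mathbf x}\big/(\sigma_{(1)}\sigma_{(2)}).
\]
The same argument, with the same $\boldsymbol\theta$ and $\sigma_l$, applies to the density $\widetilde f$ of the second model. Hence $f\asymp\widetilde f$. The rules $\min(1,\widetilde f/f)$ and $\min(1,f/\widetilde f)$ have overlap and give the same selected law. \qed

\section*{Appendix C. Proof of Theorem~\ref{thm:logit}}

The common selected law satisfies $Q(\|\mathbf x\|>r)\leq Ce^{-cr^\beta}$. Consider a noise $N'_l$ with a nonzero column. Fix an event of positive probability on which the other noises of $\M'$ are bounded. If also $r\leq|N'_l|<r+1$ with $r\geq1$, then $\|\mathbf V'\|\leq Cr$ and $\|\mathbf V'_{\mathbf o}\|\geq cr-C$. Therefore
\[
\Pr(r\leq|N'_l|<r+1)\leq C\exp(Cr^a-cr^\beta).
\]
Since $a<\beta$, all noises with nonzero columns, in either model, have tails at most $Ce^{-cx^\beta}$.

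For such a noise and $x\geq C(1+|t|)^{1/(\beta-1)}$, we have $\E[e^{tN}\mathbf 1\{|N|>x\}]\leq Ce^{-cx^\beta}$, whereas $\E e^{tN}\geq e^{t\E N}$. Noises with zero columns are unaffected by a tilt of $\Vo$. Hence, under the tilt $e^{\boldsymbol\theta^T\Vo}$, we have $\|\mathbf V\|\leq C(1+\|\boldsymbol\theta\|)^{1/(\beta-1)}$ with probability at least $1/2$. The tilted mean of $w$ therefore satisfies
\[
-C(1+\|\boldsymbol\theta\|)^{a/(\beta-1)}\leq\log\E_{\boldsymbol\theta}w\leq0,
\]
and the same holds in $\M'$.

The cumulant generating function of $Q$ equals $\sum_lK_l(\mathbf b_l^T\boldsymbol\theta)+\log\E_{\boldsymbol\theta}w-\log\E w$, and likewise for $\M'$. So \eqref{eq:cgf} holds with right side $C(1+\|\boldsymbol\theta\|)^{a/(\beta-1)}$. If $\mathbf b_k$ is parallel to no nonzero column of $\mathbf B'$, the differences used for Theorem~\ref{thm:overlap}(a) give
\[
|\Delta_t^mK_k(s)|\leq C(1+|s|+|t|)^{a/(\beta-1)}.
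\]
Replace $(s,t)$ by $(\lambda s,\lambda t)$, divide by $\lambda^q$, and let $\lambda\to\infty$. All $m$-th differences of $s\mapsto|s|^q$ then vanish. By Whitney's theorem this function is a polynomial, which is false because $q$ is not an even integer. \qed

\end{document}
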